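# Deadline Allocation in Layered Federated Learning: Exact Minimax Error for Quadratics and an Exact Round Threshold for Smooth Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous federated learning (FL) under a time budget must divide that budget among its rounds. Existing deadline schedules minimize an upper bound for one algorithm. We study the smallest worst-case squared distance to the optimum that *any* schedule and algorithm can reach. Our model has a smooth strongly convex objective with condition number $\kappa$, unrestricted dimension, and unbiased gradients of bounded variance. Users have different deterministic speeds and may stop backpropagation at any layer. Batches are divisible, workloads are fixed in advance, and there are no local steps.

For quadratic objectives we find the minimax error in closed form, for every time budget and number of rounds $R$. Federated gradient descent with explicit deadlines attains it. This error equals the statistical limit exactly when $R\ge \operatorname{arccosh}A/\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}$, where $A$ is the factor by which the data allow the initial error to shrink. For general objectives, with noise whose law may vary between rounds, the exact threshold is $R\ge\ln A/\ln\frac{\kappa+1}{\kappa-1}$. Thus the required number of rounds grows from order $\sqrt\kappa$ to order $\kappa$, and momentum cannot save a single round. For $A\ge2$ and $\sqrt\kappa\ln A\lesssim R\lesssim\kappa$, the relative excess over the statistical limit is $\Theta(\kappa/R^2)$.

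## I. Introduction

In federated learning, a server trains a model from gradients that users compute on their own data [1]. When training is synchronous, slow users delay every round. A deadline limits this delay at the cost of discarding unfinished work [2]. Layer-wise aggregation recovers part of that work, since an interrupted backward pass still yields the gradients of the last layers [3].

Goren, Lang, Shlezinger and Cohen [4] made the deadlines a design variable. They asked how to divide a total time among $R$ rounds, and how to size the batches, so as to minimize the expected squared distance to the optimum. Their method, ADEL-FL, numerically minimizes an upper bound on this distance over non-increasing deadlines. This leaves open how small the distance can be, which deadlines achieve it, and how many rounds are worth using.

General stochastic optimization theory gives approximate answers. Growing batches and multistage accelerated methods achieve the optimal orders of the optimization and statistical errors [5]–[7], and related bounds are known for distributed methods [8]. These results leave constant factors unspecified, so they cannot identify an optimal allocation.

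Exact minimax values are known at two extremes. Without noise, Chebyshev polynomials are optimal for quadratics [9], and Taylor and Drori settled the smooth strongly convex class [10], [11]. Both classes need a number of rounds of order $\sqrt\kappa$. At the other extreme, estimating a bounded high-dimensional Gaussian mean is Pinsker's problem [12].

Between these extremes, recent work gives exact guarantees and optimal step sizes for stochastic gradient descent [13]–[15], and studies averaging and batching within that method [16]. Trade-offs between speed and noise amplification are known for momentum methods [17]. These results concern specified families of algorithms. To our knowledge, the exact minimax error over all algorithms, with both noise and finitely many rounds, was not known even for quadratics.

We determine it for quadratics, and we determine exactly when general objectives reach the statistical limit. All results hold in the model of Sections II and III-B: unrestricted dimension, deterministic speeds, divisible batches, workloads fixed in advance, and no local steps.

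### Summary of Contributions

- **Exact solution for quadratics.** Theorem 1 gives the minimax error, together with deadlines, layer-wise batch sizes and learning rates that attain it. The converse covers all randomized algorithms.
- **Exact round threshold for general objectives.** When the noise law may vary between rounds, Theorem 2 shows that plain gradient descent with geometric deadlines reaches the statistical limit in the fewest possible rounds. The threshold has order $\kappa$, against $\sqrt\kappa$ for quadratics.
- **The statistical price of acceleration.** Suppose the data can at least halve the initial error. Theorem 3 shows that the unavoidable relative loss is $\Theta(\kappa/R^2)$ for $\sqrt\kappa\ln A\lesssim R\lesssim\kappa$, even with identically distributed samples.

Section II sets up the model. Section III gives the results and the algorithm, Section IV evaluates the formulas, and Section V concludes. The proofs are in the appendix.

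## II. Preliminaries and Problem Formulation

### A. Federated Learning

There are $U$ users with objectives $F_u$. The model $w=(w^1,\dots,w^L)$ has $L$ layers. Starting from $w_1$, the server seeks
$$w_{\rm opt}=\arg\min_w F(w),\qquad F=\frac1U\sum_{u=1}^UF_u .$$
In each round it sends out models and receives stochastic gradients. All models of a round are chosen before any gradient of that round is computed. This includes the single-local-step protocol analyzed in [4].

### B. Computation and Communication Heterogeneity

A *job* is specified by a round $t$, a user $u$, a depth $d\in\{1,\dots,L\}$ and a real batch size $S>0$. It returns layers $d,\dots,L$ of a stochastic gradient of $F_u$ at a model chosen by the server. A user may run several jobs in a round, at different models and depths.

User $u$ backpropagates one sample through one layer in time $1/P_u$. A job therefore takes time $S(L+1-d)/P_u$, which is the mean of the exponential model in [4]. Communication takes time $B\ge0$ per round. Under a deadline $T_t^{\rm d}\ge B$, the jobs of each user must fit into $T_t^{\rm d}-B$.

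### C. Problem Formulation

A *plan* consists of deadlines and a finite list of jobs, fixed before training. It must meet three requirements:

- **R1 (Rounds).** There are $R\ge1$ rounds.
- **R2 (Time).** $\sum_tT_t^{\rm d}\le T_{\max}$, where $T_{\max}>RB$.
- **R3 (Speeds).** Every user finishes its jobs by each deadline.

An *algorithm* is any randomized rule that selects the models and the output $\hat w$ from the gradients received so far. It may know all parameters of the model, including the dimension.

## III. Optimal Deadline Allocation

### A. Optimization Problem

**Problem 1.** Determine
$$\mathcal E_R=\inf_{\text{plan}}\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \mathbb E\|\hat w-w_{\rm opt}\|^2 .$$
The supremum runs over all layer dimensions and all instances satisfying A1–A2 below. We write $\mathcal E_R^{\rm quad}$ when $F$ is also required to be quadratic.

### B. Deriving the Minimax Error

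#### 1) Assumptions

- **A1 (Convexity and smoothness).** $F$ is $\mu$-strongly convex and $\kappa\mu$-smooth, with $\mu>0$ and $\kappa>1$. Also $\|w_1-w_{\rm opt}\|^2\le\Delta$, where $\Delta>0$.
- **A2 (Variance).** Jobs use independent randomness and return unbiased gradients. For a job of user $u$ with batch size $S$, layer $l$ has mean squared error at most $\sigma_{u,l}^2/S$, where $\sigma_{u,l}>0$. The noise law may depend on the model and the round.

No bound on the gradients or on the data heterogeneity is needed. The users and layers enter the results through one number:
$$s=\frac{1}{\mu^2U^2(T_{\max}-RB)}\sum_{u=1}^U\frac1{P_u}\ \min_{\substack{0<\alpha_1\le\dots\le\alpha_L\\ \sum_l\alpha_l=1}}\ \sum_{l=1}^L\frac{\sigma_{u,l}^2}{\alpha_l}.\tag{1}$$
The inner problem is Neyman's sample allocation, constrained by the order of backpropagation. Let $\alpha^u$ be its minimizer. Define
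$$A=1+\frac\Delta s,\qquad \mathcal E_{\rm stat}=\frac\Delta A=\Big(\frac1\Delta+\frac1s\Big)^{-1},\qquad \chi=\frac{\kappa+1}{\kappa-1}.$$
We call $\mathcal E_{\rm stat}$ the *statistical limit*. When $B>0$, both $s$ and $A$ depend on $R$.

#### 2) Minimax Bounds

We first reduce the problem to a *single-stream problem*. It has one objective satisfying A1 and queries $i=1,\dots,N$ assigned to rounds $t(i)\le R$. Query $i$ returns an unbiased gradient of variance at most $\mu^2/\nu_i$, where $\nu_i>0$ and $\sum_i\nu_i=1/s$.

**Lemma 1 (Reduction).**

(a) Let $\omega_1,\dots,\omega_R>0$ sum to one, and set $T_t^{\rm d}=B+\omega_t(T_{\max}-RB)$. Some plan with these deadlines gives, in round $t$, an unbiased estimate $g_t$ of $\nabla F$ with variance at most $\mu^2s/\omega_t$.

(b) Fix $\kappa$, $A$ and $R$. Suppose that every single-stream problem with these parameters has a random instance on which every algorithm has expected error at least $\theta\Delta$. Then $\mathcal E_R\ge\theta\Delta$. The same holds within the quadratic class.

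Let $C_R$ be the Chebyshev polynomial of degree $R$, so that $C_R(x)=\cosh(R\operatorname{arccosh}x)$ for $x\ge1$.

**Theorem 1 (Quadratics).** Under A1–A2,
$$\mathcal E_R^{\rm quad}=p^2\Delta+(1-p)^2s,\qquad p=\max\Big\{\frac1A,\ \frac1{C_R(\chi)}\Big\}.\tag{2}$$
Algorithm 1 attains this value. In particular $\mathcal E_R\ge\mathcal E^{\rm quad}_R\ge\mathcal E_{\rm stat}$, and
$$\mathcal E_R^{\rm quad}=\mathcal E_{\rm stat}\iff R\ge\frac{\operatorname{arccosh}A}{\operatorname{arccosh}\chi}.$$

For general objectives, the logarithm takes the place of the inverse hyperbolic cosine.

**Theorem 2 (Round threshold).** Under A1–A2,
$$\mathcal E_R=\mathcal E_{\rm stat}\iff R\ge\frac{\ln A}{\ln\chi}.$$
When this condition holds, Algorithm 1 attains $\mathcal E_{\rm stat}$ with a constant learning rate.

For large $\kappa$, the two thresholds are about $\frac12\sqrt\kappa\operatorname{arccosh}A$ and $\frac12\kappa\ln A$. The next result measures the loss between them.

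**Theorem 3 (Price of acceleration).** There are universal constants $c,C>0$ such that, under A1–A2 and $A\ge2$,
$$\frac{\mathcal E_R}{\mathcal E_{\rm stat}}\le1+C\frac{\kappa}{R^2}\quad\text{if }R\ge C\sqrt\kappa\ln A,$$
$$\frac{\mathcal E_R}{\mathcal E_{\rm stat}}\ge1+c\frac{\kappa}{R^2}\quad\text{if }\sqrt\kappa\le R\le c\kappa .$$

**Corollary 1.** Assume A1–A2, $B=0$, $A\ge2$ and $1/\kappa\le\varepsilon\le1/2$. The least $R$ with $\mathcal E_R\le(1+\varepsilon)\mathcal E_{\rm stat}$ is $\Theta\big(\sqrt\kappa\ln A+\sqrt{\kappa/\varepsilon}\big)$.

### C. Algorithm

Algorithm 1 gives each round a share of the computing time proportional to the weight of its gradient noise in the final model, measured along the flattest direction. The Chebyshev learning rates go back to Young [18]. The effect of their ordering on stability is studied in [19].

> **Algorithm 1: Layer-wise gradient descent with optimal deadlines**
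>
> 1. Choose the learning rates.
>    - *Quadratic $F$:* take $p$ from (2). Set $\bar\chi=\cosh\big(\frac1R\operatorname{arccosh}\frac1p\big)$, $x_t=\cos\frac{(2t-1)\pi}{2R}$ and $\mu\eta_t=\frac{\bar\chi-1}{\bar\chi-x_t}$.
>    - *General $F$ with $A\le\chi^R$:* take $p=1/A$ and $\mu\eta_t=1-A^{-1/R}$.
> 2. Set $\omega_t=\frac{\mu\eta_t}{1-p}\prod_{k>t}(1-\mu\eta_k)$ and $T_t^{\rm d}=B+\omega_t(T_{\max}-RB)$.
> 3. For $t=1,\dots,R$:
>    - *Users:* at $w_t$, user $u$ backpropagates $\alpha^u_lP_u(T_t^{\rm d}-B)$ samples through layer $l$, for each $l$. It sends the average gradient of each layer.
>    - *Server:* average the $U$ messages to get $g_t$, and set $w_{t+1}=w_t-\eta_tg_t$.
> 4. Output $w_{R+1}$.

### D. Discussion

**Shape of the deadlines.** For quadratics, $\omega_{t+1}/\omega_t=(\bar\chi-x_t)/(1-x_{t+1})$. Since $x_t-x_{t+1}\ge4/R^2$ and $\bar\chi-1\le2/(\kappa-1)$, these deadlines are non-increasing whenever $R^2\le2(\kappa-1)$. The monotonicity constraint of [4] thus costs nothing on quadratics when rounds are this scarce. The deadlines that attain Theorem 2 have geometrically increasing shares. When $B>0$, the best number of rounds for quadratics is found by minimizing the explicit expression (2) over $R$.

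**Why the two classes differ.** A non-quadratic objective can have a direction that few samples reveal and whose signal cannot be amplified by moving the model. Once a sample reveals it, the other samples of that round cannot act on the discovery. Our construction hides about $\kappa/R$ such directions in sequence, and each wastes a fraction of about $1/R$ of the data.

**Scope.**

- We do not find the exact value of $\mathcal E_R$ below the threshold of Theorem 2. The constants in Theorem 3 are not optimized, and its two ranges overlap only for very large $\kappa$.
- The lower bounds in Theorems 1 and 3 use noise laws that do not depend on the round. The converse in Theorem 2 changes the law once, as A2 permits.
- All lower bounds cover integer batches, even if the server sees every sample gradient. Rounding the sample counts down multiplies the upper bounds by at most $(1-1/S_{\min})^{-1}$, provided the smallest count $S_{\min}$ exceeds one.
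- Taking the large Chebyshev steps first can produce large intermediate models, so that schedule relies on A2 holding at every model.
- Random computing times and local steps are not treated.

## IV. Numerical Illustration

The following numbers are evaluations of the formulas, not experiments. The table lists the rounds needed to reach the statistical limit when $B=0$ and $A=100$.

| $\kappa$ | Quadratic objectives | General objectives |
|---|---|---|
| $9$ | 8 | 21 |
| $100$ | 27 | 231 |
| $10^4$ | 265 | 23,026 |

For a quadratic with $\kappa=9$ and $R=2$, Algorithm 1 uses $\mu\eta\approx(0.46,0.13)$ and time shares $\omega\approx(0.76,0.24)$. Equal deadlines with the same learning rates would increase the worst-case noise term by about 27%.

## V. Conclusion

In the model considered here, deadline allocation has a closed-form solution for quadratic objectives, and no algorithm improves on layer-wise gradient descent. For general smooth strongly convex objectives, the same method with a constant learning rate reaches the statistical limit in the fewest possible rounds. Using fewer rounds has a statistical cost, whose order we determined in the range of Theorem 3. Its exact value remains open.

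## Appendix

### Appendix A – Proof of Lemma 1

(a) Let $S_t^{u,l}=\alpha_l^uP_u(T_t^{\rm d}-B)$ and $S_t^{u,0}=0$. User $u$ runs a job of depth $l$ and size $S_t^{u,l}-S_t^{u,l-1}$ whenever this size is positive. These jobs take time $\sum_lS_t^{u,l}/P_u=T_t^{\rm d}-B$. Averaging as in Algorithm 1 is unbiased, with variance at most $U^{-2}\sum_{u,l}\sigma_{u,l}^2/S_t^{u,l}=\mu^2s/\omega_t$.

(b) Fix a plan. Let $N_{u,l}$ be the total size of the jobs of user $u$ that reach layer $l$. These totals are non-decreasing in $l$, and $\sum_lN_{u,l}\le P_u(T_{\max}-RB)$. By (1), we can choose
$$0<s_{u,l}\le\frac{\sigma_{u,l}^2}{\mu^2U^2N_{u,l}}\quad\text{with}\quad\sum_{u,l}s_{u,l}=s .$$
Put $s_l=\sum_us_{u,l}$ and $\Delta_l=\Delta s_l/s$.

For each layer $l$, form a single-stream problem with parameters $(\Delta_l,s_l)$. A job of user $u$ and size $S$ that reaches this layer becomes a query with $\nu=Ss_{u,l}/(N_{u,l}s_l^2)$. These values sum to $1/s_l$, after adding an unused query if some $N_{u,l}$ is zero.

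Draw the hard instances $F^l$ independently, and set $F_u(w)=\sum_l(Us_{u,l}/s_l)F^l(w^l)$. Then $F=\sum_lF^l$ satisfies A1. Answer each job by multiplying the single-stream answers by $Us_{u,l}/s_l$. The variance in layer $l$ is at most $\mu^2U^2s_{u,l}N_{u,l}/S\le\sigma_{u,l}^2/S$.

From the viewpoint of layer $l$, the other layers only supply independent randomness. Its error is therefore at least $\theta\Delta_l$. Summing over $l$ proves the claim. $\square$

In the remaining appendices we rescale so that $\mu=1$.

### Appendix B – Proofs of the Upper Bounds

**Theorem 1.** Put $p_t=\prod_{k\ge t}(1-\eta_k)$ and $p_{R+1}=1$. For $\lambda\in[1,\kappa]$, let $x=\bar\chi-(\bar\chi-1)\lambda$. Since $1<\bar\chi\le\chi$, we have $x\in[-1,1]$. Also $1-\eta_k\lambda=(x-x_k)/(\bar\chi-x_k)$. The $x_k$ are the roots of $C_R$, so $p_1=1/C_R(\bar\chi)=p$. Hence the shares $\omega_t=(p_{t+1}-p_t)/(1-p)$ sum to one.

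Consider the ratios
$$\frac{|1-\eta_k\lambda|}{1-\eta_k}=\frac{|x-x_k|}{1-x_k},\qquad k=1,\dots,R.$$
Their product is $|C_R(x)|\le1$. A ratio exceeds one exactly when $x_k>(1+x)/2$, so these ratios form an initial segment. Any suffix either has no ratio above one, or arises from the full product by deleting ratios above one. Thus
$$\Big|\prod_{k\ge t}(1-\eta_k\lambda)\Big|\le p_t\quad\text{for all }t\text{ and all }\lambda\in[1,\kappa].$$
Let $H$ be the Hessian and $\xi_t=g_t-\nabla F(w_t)$. Then
$$w_{R+1}-w_{\rm opt}=\prod_k(I-\eta_kH)(w_1-w_{\rm opt})-\sum_t\eta_t\prod_{k>t}(I-\eta_kH)\xi_t .$$
The $\xi_t$ are martingale differences, and $\eta_tp_{t+1}=(1-p)\omega_t$. Therefore
$$\mathbb E\|w_{R+1}-w_{\rm opt}\|^2\le p^2\Delta+\sum_t\eta_t^2p_{t+1}^2\frac s{\omega_t}=p^2\Delta+(1-p)^2s.\tag{3}$$

**Theorem 2.** If $A\le\chi^R$, then $\eta=1-A^{-1/R}\le2/(\kappa+1)$. The map $w\mapsto w-\eta\nabla F(w)$ is then a $(1-\eta)$-contraction. The mean squared errors satisfy $e_{t+1}\le(1-\eta)^2e_t+\eta^2s/\omega_t$. This gives (3) with $p=1/A$, whose right side is $\mathcal E_{\rm stat}$.

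**Theorem 3.** We use a three-sequence accelerated method of the type in [20], analyzed through a shifted objective as in [21]. Translate so that $w_{\rm opt}=0$. The function $\varphi(y)=F(y)-F(0)-\frac12\|y\|^2$ is convex, $\kappa$-smooth and nonnegative, with $\varphi(0)=0$.

Given $1=A_0<\dots<A_R=A$, define
$$a_t=A_t-A_{t-1},\quad W_t=\sum_{k\le t}a_kA_k,\quad \theta_t=\frac{a_tA_t}{W_t},\quad \epsilon_t=\frac{\kappa a_t^2}{W_t}.$$
Use the shares $\omega_t=a_t/(A-1)$, so that $g_t$ has conditional variance $v_t\le\Delta/a_t$. Start from $x_0=z_0=w_1$, query $g_t$ at $y_t$, and iterate
$$y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1},\quad A_tz_t=A_{t-1}z_{t-1}+a_t(y_t-g_t),\quad x_t=(1-\theta_t)x_{t-1}+\theta_tz_t.$$
Write $g_t-y_t=h+\xi_t$ with $h=\nabla\varphi(y_t)$. Conditionally on the past,
$$\mathbb E A_t^2\|z_t\|^2=A_{t-1}^2\|z_{t-1}\|^2-2a_tA_t\mathbb E\langle h,z_t\rangle-a_t^2\|h\|^2+a_t^2v_t .$$
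Smoothness at $y_t$, followed by convexity towards $x_{t-1}$ and $0$, gives
$$2W_t\varphi(x_t)\le2W_{t-1}\varphi(x_{t-1})+2a_tA_t\langle h,z_t\rangle+\epsilon_ta_t^2\|h+\xi_t+z_{t-1}\|^2 .$$
Suppose all $\epsilon_t\le1/25$. Since $W_t\le A_t^2$, this forces $a_t\le A_{t-1}/4$. Adding the two displays, the quantity $V_t=\mathbb E[A_t^2\|z_t\|^2+2W_t\varphi(x_t)]$ satisfies
$$V_t\le V_{t-1}+(1+\epsilon_t)a_t\Delta+2\epsilon_t(a_t/A_{t-1})^2V_{t-1}.$$
By induction, $V_t\le\Delta(A_t+2\sum_{k\le t}\epsilon_ka_k)\le2\Delta A_t$. Hence
$$\mathbb E\|z_R\|^2\le\mathcal E_{\rm stat}\Big(1+\frac2A\sum_t\epsilon_ta_t\Big).\tag{4}$$

Now let $R\ge100\sqrt\kappa\ln A$. Put $\lambda=R/(60\sqrt\kappa)>1$ and $A'=\max\{3/2,A/\lambda^3\}<A$. We choose $A_t$ in two phases, using $W_t\ge(A_t^2-1)/2$.

For $t\le\lfloor R/2\rfloor$, take $A_t=\cosh(\vartheta t)$, with $\vartheta$ chosen so that this phase ends at $A'$. Since $a_t\le\vartheta\sinh(\vartheta t)$,
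$$\epsilon_t\le2\kappa\vartheta^2\le18\kappa\ln^2(2A')/R^2\le1/25.$$
If $A'=3/2$, this phase adds at most $11\kappa/R^2$ to $\sum_t\epsilon_ta_t$. Otherwise it adds at most $A/(25\lambda^3)\le144A\kappa/R^2$.

In the remaining rounds, let $A_t^{1/3}$ grow linearly to $A^{1/3}$. Then $a_t\le6A_t^{2/3}A^{1/3}/R$ and $W_t\ge A_t^2/4$, so
$$\epsilon_t\le144(\kappa/R^2)(A/A_t)^{2/3}\le1/25.$$
As $\sum_ta_tA_t^{-2/3}\le3A^{1/3}$, this phase adds at most $432A\kappa/R^2$. By (4), the relative excess is at most $1152\kappa/R^2$. $\square$

### Appendix C – Proof of the Lower Bound in Theorem 1

All lower bounds are proved for the single-stream problem with $w_1=0$. They are uniform over algorithms, so Lemma 1(b) applies. We use random rotations, as in [22].

**Lemma 2 (Rotation).** Fix an instance $F^0$ on $\mathbb R^d$, $d>2N$, with minimizer $x^*$. Present $F^0(O^\top\cdot)$ with its rotated oracle, where $O$ is a uniformly random orthogonal matrix. Let $y_i$ and $g_i$ be the queries and answers multiplied by $O^\top$. The interaction can be generated using independent vectors $\Gamma_1,\dots,\Gamma_N\sim\mathcal N(0,I/d)$, independent of the oracle's randomness, so that:

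1. $y_i$ lies in the span of the $\Gamma_j$ and the answers of earlier rounds, and does not depend on the oracle's randomness in rounds $t\ge t(i)$.
2. The expected error is at least $\mathbb E\operatorname{dist}(x^*,\mathcal W)^2$, where $\mathcal W=\operatorname{span}\{\Gamma_i,g_i:i\le N\}$.

*Proof.* Reveal $O$ only when needed. If it has been revealed on a subspace $\mathcal V$, it is conditionally a uniform isometry from $\mathcal V^\perp$ to $(O\mathcal V)^\perp$.

In each round, first process the queries. The component of a query outside $O\mathcal V$ pulls back to a uniform direction in $\mathcal V^\perp$. Generate this direction by projecting $\Gamma_i$, and add it to $\mathcal V$. Then compute the $g_i$, which depend on $O$ only through the $y_i$. Add them to $\mathcal V$ and reveal their images using fresh randomness. This proves the first claim.

At the end, $\mathcal V\subseteq\mathcal W$. Given everything revealed, the image of the component of $x^*$ in $\mathcal V^\perp$ has mean zero. Thus $Ox^*$ has conditional variance $\operatorname{dist}(x^*,\mathcal V)^2$, which proves the second claim. $\square$

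Let $\lambda_k=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{k\pi}R$ for $k=0,\dots,R$, so $\lambda_0=1$. The Lagrange weights $q_k=\prod_{j\ne k}\lambda_j/(\lambda_j-\lambda_k)$ satisfy $\sum_kq_kf(\lambda_k)=f(0)$ for every polynomial $f$ of degree at most $R$. Their signs are $(-1)^k$. Taking $f(\lambda)=C_R\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)$ gives $\sum_k|q_k|=M$, where $M=C_R(\chi)$.

Fix $b>0$. Set $c_0=q_0+b$ and $c_k=q_k$ for $k\ge1$. Let $H$ have the eigenvalues $\lambda_k$, each of multiplicity $m$, with eigenprojections $\Pi_k$. Choose $x^*$ with $\|\Pi_kx^*\|^2=\Delta|c_k|/(M+b)$, so that $\|x^*\|^2=\Delta$. Take
$$F^0(y)=\tfrac12\langle y-x^*,H(y-x^*)\rangle,\qquad g_i=H(y_i-x^*)+\xi_i,\qquad\xi_i\sim\mathcal N\big(0,\Pi_0/(m\nu_i)\big).$$
By induction on the rounds, $\mathcal W$ lies in the span of the vectors $\Pi_k\Gamma_i$ and $H^j(Hx^*-\xi_i)$ with $0\le j<R$.

Let $\zeta$ be the shortest vector satisfying, for all $i$ and $k$,
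$$\langle\zeta,\Pi_kx^*\rangle=c_k,\qquad\langle\zeta,\xi_i\rangle=b,\qquad\langle\zeta,\Pi_k\Gamma_i\rangle=0.$$
For $j<R$ we have $\langle\zeta,H^j(Hx^*-\xi_i)\rangle=\sum_kq_k\lambda_k^{j+1}=0$. Thus $\zeta\perp\mathcal W$, while $\langle\zeta,x^*\rangle=1+b$.

As $m\to\infty$, the Gram matrix of the constraint vectors converges in probability to a positive diagonal matrix. Hence $\|\zeta\|^2\to(M+b)^2/\Delta+b^2/s$ in probability. By Lemma 2, the limiting error is at least
$$\frac{(1+b)^2}{(M+b)^2/\Delta+b^2/s}.\tag{5}$$
Letting $b\to\infty$ gives $\mathcal E_{\rm stat}$, which settles the case $M\ge A$.

If $M<A$, then $p=1/M$ and $1+b=p(M+b)+(1-p)b$. Choose $b>0$ with
$$\frac{M+b}b=\frac{p\Delta}{(1-p)s}=\frac{A-1}{M-1}>1.$$
This is the equality case of the Cauchy–Schwarz inequality, and (5) equals $p^2\Delta+(1-p)^2s$. $\square$

### Appendix D – A Chain with Masked Links

The remaining lower bounds share one construction. It combines a smoothed maximum of affine functions, in the spirit of [11], with noise that hides new coordinates, as in [23]. We rotate many copies jointly, which preserves the exact constant $\mathcal E_{\rm stat}$.

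**One block.** Fix integers $n,m\ge1$, a number $\tau>0$, and $\kappa'$ with $n(n+1)/2<\kappa'<\kappa$. Put
$$\bar\kappa=\kappa-1,\qquad\gamma=\sqrt{\tau/m},\qquad\delta=\frac{\kappa\gamma}{\kappa'\bar\kappa}>\frac\gamma{\bar\kappa}.$$
In $\mathbb R^n$, use the conventions $e_{n+1}=0$ and $x_{n+1}=0$. For $j\le n$ and $k\le n+1$, define
$$\beta_j=\frac{(n+1-j)\gamma}{\kappa'},\qquad\gamma_k=\gamma-\sum_{j<k}\beta_j>0,\qquad o_k=\sum_{j<k}\beta_je_j+\gamma_ke_k .$$
The entries of $o_k$ are nonnegative. They sum to $\gamma$ for $k\le n$, and to less than $\gamma$ for $o_{n+1}=\beta$. Define affine functions by $v_1(x)=-\gamma x_1$ and
$$v_k(x)-v_{k+1}(x)=\gamma_{k+1}(\delta+x_{k+1}-x_k).\tag{6}$$
Since $o_{k+1}-o_k=\gamma_{k+1}(e_{k+1}-e_k)$, we have $\nabla v_k=-o_k$.

**The objective.** Work in $\mathbb R\oplus(\mathbb R^n)^m\oplus\mathbb R^D$, with first coordinate $x^0$ and blocks $x^1,\dots,x^m$. Assume $\Delta_0=\Delta-m\|\beta\|^2>0$. Set
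$$\Psi(x)=-\sqrt{\Delta_0}\,x^0+\sum_{b=1}^m\max_kv_k(x^b),\qquad\Phi(x)=\max\{\Psi(x),\,G\|x\|-G'\}.$$
Here $G$ exceeds the Lipschitz constant of $\Psi$. The constant $G'$ is large enough that $\Psi$ is the strictly larger term whenever $\|x\|\le\kappa\sqrt\Delta/\bar\kappa$. Neither constant depends on $D$. The function
$$F^0(y)=\tfrac12\|y\|^2+\min_x\big\{\Phi(x)+\tfrac{\bar\kappa}2\|x-y\|^2\big\}$$
is $1$-strongly convex and $\kappa$-smooth. Its gradient is $y+\bar\kappa(y-x)$, where $x$ is the minimizing point.

Its minimizer is $x^*=(\sqrt{\Delta_0},\beta,\dots,\beta,0)$, of squared norm $\Delta$. Indeed, at $x=\kappa x^*/\bar\kappa$ all the $v_k$ tie by (6). So $\bar\kappa(x^*-x)=-x^*\in\partial\Phi(x)$, which gives $\nabla F^0(x^*)=0$.

For a general $y$, the optimality condition reads $\bar\kappa(y-x)=-\alpha\bar o+\alpha'x$, with $\alpha\in[0,1]$, $\alpha'\ge0$ and
$$\bar o=\Big(\sqrt{\Delta_0},\ \big(\textstyle\sum_k\lambda_{b,k}o_k\big)_{b\le m},\ 0\Big).$$
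If $\alpha>0$, each $\lambda_b$ is a probability vector supported on the maximizers of $v_k(x^b)$. If $\alpha=0$, we set $\lambda_{b,1}=1$. Fix these choices measurably in $y$. With $\varrho=\bar\kappa/(\bar\kappa+\alpha')\in(0,1]$,
$$x=\varrho(y+\alpha\bar o/\bar\kappa),\qquad\nabla F^0(y)=\big(1+\bar\kappa(1-\varrho)\big)y-\varrho\alpha\bar o.\tag{7}$$
When $\alpha>0$, we have $\Psi(x)\ge G\|x\|-G'$ and $\|y-x\|\le G/\bar\kappa$. In that case $\|y\|$ is bounded by a constant independent of $D$.

**The oracle.** Each round is either *masked* or *unmasked*. Let $\pi_i=2\tau\nu_i$.

In a masked round, form $\tilde o_i$ from $\bar o$ by replacing each term $\lambda_{b,k}\gamma_ke_k$ with $\gamma_ke_k\,\mathrm{Poisson}(\pi_i\lambda_{b,k})/\pi_i$, independently. The terms containing $\beta_j$ are unchanged. The result is unbiased, with a variance $\vartheta_i/\nu_i$ satisfying
$$\vartheta_i\le\frac{1-\phi_i}2,\qquad\text{where }\phi_i=\frac1m\sum_b\lambda_{b,n+1}.\tag{8}$$
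In an unmasked round, set $\tilde o_i=\bar o$ and $\vartheta_i=0$.

In both cases let $\hat o_i=\tilde o_i+\sqrt{(1-\vartheta_i)/\nu_i}\,Z_i$, where $Z_i\sim\mathcal N(0,I/D)$ lies in the last factor. The oracle returns the gradient in (7) with $\hat o_i$ in place of $\bar o$. It is unbiased and has variance at most $1/\nu_i$.

Let $K_{t,b}$ be the largest index at which block $b$ of some $\tilde o_i$ with $t(i)<t$ is nonzero, or zero if there is none.

**Lemma 3 (Progress).** There is an event, determined by the $\Gamma_i$ and $Z_i$, whose probability tends to one as $D\to\infty$. On it, the following hold uniformly over algorithms.

1. Every query of round $t$ has $\lambda_{b,k}=0$ for $k>K_{t,b}+1$.
2. $\operatorname{dist}(x^*,\mathcal W)^2\ge\min_{c\in\mathbb R^N}Q(c)-o(1)$, where
$$Q(c)=\Big\|x^*-\sum_ic_i\tilde o_i\Big\|^2+\sum_ic_i^2\frac{1-\vartheta_i}{\nu_i}.$$

*Proof.* The event consists of two conditions. The $Z_i$ and the $\mathbb R^D$-parts of the $\Gamma_i$ have a Gram matrix within $D^{-1/4}$ of the identity in operator norm. The remaining parts of the $\Gamma_i$ have norm at most $D^{-1/4}$.

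By (7) and Lemma 2, every vector in $\mathcal W$ has the form $\sum_ia_i\Gamma_i+\sum_ic_i\hat o_i$. For a query, only $\hat o_i$ from earlier rounds occur. The $\mathbb R^D$-part of such a vector has squared norm
$$(1+o(1))\Big(\sum_ia_i^2+\sum_ic_i^2(1-\vartheta_i)/\nu_i\Big).$$
If the vector is bounded, the $a_i$ are therefore bounded, and its remaining part is $\sum_ic_i\tilde o_i+o(1)$. Applying this to the projection of $x^*$ onto $\mathcal W$ proves the second claim.

For the first claim we may assume $\alpha>0$, so the query $y$ is bounded. Then $y^b_j=o(1)$ for all $j>K_{t,b}$. The block entries of $\bar o$ lie in $[0,\gamma]$, so (7) gives $x_j^b-x_{j+1}^b\le\gamma/\bar\kappa+o(1)<\delta$ for $K_{t,b}<j\le n$. By (6), $v_j(x^b)>v_{j+1}(x^b)$ for these $j$. $\square$

Below we condition on the $\Gamma_i$ and $Z_i$ within this event, which leaves the laws of the Poisson draws unchanged. We let $D\to\infty$ first, and then $m\to\infty$ with $\tau$ fixed. It remains to bound $\mathbb E\min_cQ(c)$.

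By Lemma 3, $K_{t,b}$ grows by at most one per round. In a masked round it grows with conditional probability at most $1-e^{-\bar\pi_t}$, where $\bar\pi_t=\sum_{t(i)=t}\pi_i$.

### Appendix E – Proof of the Converse in Theorem 2

Assume $A>\chi^R$. Choose $1<\kappa''<\kappa'<\kappa$ with $A>\big(\frac{\kappa''+1}{\kappa''-1}\big)^R$. Put $a_t=\Delta\sum_{t(i)=t}\nu_i$ and $A_t=1+\sum_{k\le t}a_k$, so that $A_R=A$.

**Step 1: a critical round.** We claim that some $r$ satisfies
$$\kappa''\sum_{t\le r}a_t^2>A_r^2-1.\tag{9}$$
Otherwise the numbers $d_t=\kappa''a_t^2-(A_t^2-A_{t-1}^2)$ have nonpositive partial sums. The weights $1/(A_tA_{t-1})$ are non-increasing, so summation by parts gives
$$0\ge\sum_t\frac{d_t}{A_tA_{t-1}}=\sum_t\psi\Big(\ln\frac{A_t}{A_{t-1}}\Big),\qquad\psi(x)=2\kappa''(\cosh x-1)-2\sinh x .$$
The function $\psi$ is convex, so Jensen's inequality gives $\psi(R^{-1}\ln A)\le0$. But $\psi(x)>0$ for $x>\ln\frac{\kappa''+1}{\kappa''-1}$, a contradiction.

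Let $r$ be the first index satisfying (9). Then $d_r>0$, which implies $\kappa'a_r>A_r$.

**Step 2: expanding $Q$.** Use Appendix D with $n=1$ and $\tau\le\mathcal E_{\rm stat}/6$, and mask exactly the rounds $t<r$. Here $\beta=\gamma/\kappa'$ is a scalar. Let $X_i\in\mathbb R^m$ be the block part of $\tilde o_i$. It is nonnegative, and its conditional mean lies in $[\beta,\gamma]^m$. That mean equals $\gamma$ in every block with $K_{t(i),b}=0$.

Write $Q=Q_0+\tau Q_1$, where
$$Q_0(c)=\Delta\Big(1-\sum_ic_i\Big)^2+\sum_i\frac{c_i^2}{\nu_i},$$
$$Q_1(c)=\frac{1-(1-\sum_ic_i)^2}{\kappa'^2}-\frac2{\kappa'}\sum_ic_ib_i+\sum_{i,j}c_ic_jM_{ij},$$
with $b_i=\langle\mathbf 1,X_i\rangle/(m\gamma)$ and $M_{ij}=\big(\langle X_i,X_j\rangle-\mathbf 1_{\{i=j\}}\vartheta_i/\nu_i\big)/\tau$.

Within a round, the entries of the $X_i/\gamma$ are conditionally independent, with fourth moments bounded uniformly in $m$. By Chebyshev's inequality, each $b_i$ and $M_{ij}$ is within $o(1)$ of its conditional mean, in probability. For $M_{ij}$ we condition at the start of the later of the two rounds. Likewise, the fraction of blocks with $K_{r,b}\neq0$ is at most $\sum_i\pi_i+o(1)=2\tau/s+o(1)$.

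Consequently, with probability tending to one and up to $o(1)$ terms that we omit, all $b_i$ and $M_{ij}$ lie in $[0,1]$. Moreover, for $t(i),t(j)\le r$,
$$M_{ij}\ge\begin{cases}1-2\tau/s,&t(i)=t(j),\\[2pt](1-2\tau/s)/\kappa',&t(i)\ne t(j).\end{cases}\tag{10}$$
The second case uses that the earlier vector is nonnegative and the later one has conditional mean at least $\beta$.

**Step 3: evaluating at the minimizer of $Q_0$.** This minimizer is $c_i^*=\nu_i\mathcal E_{\rm stat}$, and $Q_0(c^*)=\mathcal E_{\rm stat}$. Its entries in round $t$ sum to $a_t/A$. We have
$$\beta\mathbf 1-\sum_ic_i^*X_i=Y-\sum_{t(i)>r}c_i^*(X_i-\beta\mathbf 1),\qquad Y=\frac{A_r}A\beta\mathbf 1-\sum_{t(i)\le r}c_i^*X_i .$$
Every entry of $Y$ is nonpositive:

- If $K_{r,b}=0$, round $r$ alone subtracts $a_r\gamma/A\ge A_r\beta/A$.
- Otherwise, some earlier Poisson count in block $b$ is nonzero. It subtracts at least $c_i^*\gamma/\pi_i=\gamma\mathcal E_{\rm stat}/(2\tau)\ge\beta$.

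The rounds after $r$ are unmasked, so their $X_i$ are at least $\beta\mathbf 1$. It follows that $\|\beta\mathbf 1-\sum_ic_i^*X_i\|\ge\|Y\|$. Let $\Sigma=\sum_{t\le r}a_t^2$. Expanding $\|Y\|^2$ and using (10),
$$A^2\Big(Q_1(c^*)+\frac{2\tau}s\Big)\ge\frac{A_r^2-1}{\kappa'^2}-\frac{2A_r(A_r-1)}{\kappa'}+\Sigma+\frac{(A_r-1)^2-\Sigma}{\kappa'}=\Big(1-\frac1{\kappa'}\Big)\Big(\Sigma-\frac{A_r^2-1}{\kappa'}\Big).$$
By (9) and $A_r^2-1\ge a_r\ge1/\kappa$, we obtain $Q_1(c^*)\ge\epsilon_0-2\tau/s$, where
$$\epsilon_0=\frac1{\kappa A^2}\Big(1-\frac1{\kappa'}\Big)\Big(\frac1{\kappa''}-\frac1{\kappa'}\Big)>0 .$$

**Step 4: all other $c$.** Let $\rho=\|c-c^*\|_1$. By Cauchy–Schwarz,
$$Q_0(c)\ge\mathcal E_{\rm stat}+\sum_i\frac{(c_i-c_i^*)^2}{\nu_i}\ge\mathcal E_{\rm stat}+s\rho^2 .$$
Since $\|c^*\|_1\le1$, the bounds on $b_i$ and $M_{ij}$ give $Q_1(c)\ge Q_1(c^*)-7\rho-3\rho^2$ for large $m$. As $\tau\le s/6$,
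$$Q(c)\ge\mathcal E_{\rm stat}+\tau Q_1(c^*)+\tfrac s2\rho^2-7\tau\rho\ge\mathcal E_{\rm stat}+\tau(\epsilon_0-27\tau/s).$$
Take $\tau=\min\{\epsilon_0s/54,\ \mathcal E_{\rm stat}/6\}$. The limiting error is at least $\mathcal E_{\rm stat}+\tau\epsilon_0/2$. Its ratio to $\Delta$ depends only on $\kappa$, $A$ and $R$, so Lemma 1(b) gives $\mathcal E_R>\mathcal E_{\rm stat}$. $\square$

### Appendix F – Proofs of the Lower Bound in Theorem 3 and of Corollary 1

Let $\sqrt\kappa\le R\le\kappa/300$. Use Appendix D with every round masked and
$$n=\Big\lfloor\frac\kappa{300R}\Big\rfloor,\qquad\kappa'=\frac\kappa2,\qquad\tau=\frac{ns}4 .$$
Then $1\le n\le R$ and $\sum_t\bar\pi_t=n/2$. Put $\epsilon=n^2/\kappa\le300^{-2}$, so the condition on $\kappa'$ holds. Since $A\ge2$ means $s\le\Delta$, we have $m\|\beta\|^2\le\epsilon^2s$ and $\Delta_0\ge(1-\epsilon^2)\Delta$.

Define $\zeta$ to equal $1/\sqrt{\Delta_0}$ in the first coordinate, $-1/(2m\gamma)$ in coordinates $1,\dots,K_{R+1,b}$ of each block $b$, and zero elsewhere. Then
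$$\langle\zeta,x^*\rangle\ge1-\frac{\sum_j\beta_j}{2\gamma}\ge1-\epsilon .$$
Let $r_i=\langle\zeta,\tilde o_i\rangle$. For every $c$ we have $\langle\zeta,x^*\rangle=\langle\zeta,x^*-\sum_ic_i\tilde o_i\rangle+\sum_ic_ir_i$. Cauchy–Schwarz therefore gives
$$\min_cQ(c)\ge\frac{(1-\epsilon)^2}J,\qquad J=\|\zeta\|^2+\sum_i\frac{\nu_ir_i^2}{1-\vartheta_i}.\tag{11}$$

Let $f_t$ be the expected fraction of blocks with $K_{t,b}=n$. Since $\mathbb EK_{t,b}\le n/2$, Markov's inequality gives $f_t\le1/2$. Finished blocks cannot advance, so
$$\mathbb E\|\zeta\|^2\le\frac1{\Delta_0}+\frac1{ns}\sum_t(1-f_t)(1-e^{-\bar\pi_t}).$$

The support of $\zeta$ contains that of every $\tilde o_i$. Thus $1-r_i$ is the sum of all block entries of $\tilde o_i$, divided by $2m\gamma$. The conditional mean of $r_i$ lies in $[\frac12,\frac{1+\phi_i}2]$, and its conditional variance is at most $1/(4m\pi_i)$. By (8), $1-\vartheta_i\ge(1+\phi_i)/2$. By Lemma 3, $\mathbb E\phi_i\le f_{t(i)}$. Hence, as $m\to\infty$,
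$$\mathbb E\sum_i\frac{\nu_ir_i^2}{1-\vartheta_i}\le\frac1{2s}+\frac1{ns}\sum_tf_t\bar\pi_t+o(1).$$
Adding the two bounds and using $f_t\le1/2$,
$$\mathbb EJ\le\frac1{\Delta_0}+\frac1s-\frac1{2ns}\sum_t\big(\bar\pi_t-1+e^{-\bar\pi_t}\big)+o(1).$$
The function $x-1+e^{-x}$ is convex, and it is at least $x^2/3$ on $[0,1]$. So the last sum is at least $n^2/(12R)$. Since $1/s\ge1/(2\mathcal E_{\rm stat})$,
$$\mathbb EJ\le\frac{1-n/(48R)}{(1-\epsilon^2)\,\mathcal E_{\rm stat}}+o(1).$$
Apply Jensen's inequality to (11), and use $3\epsilon\le n/(100R)$ and $n\ge\kappa/(600R)$. The limiting ratio of the error to $\mathcal E_{\rm stat}$ is at least
$$\frac{1-3\epsilon}{1-n/(48R)}\ge1+\frac n{100R}\ge1+\frac\kappa{60000R^2}.$$
Lemma 1(b) completes the proof of Theorem 3. $\square$

For Corollary 1, sufficiency follows from the upper bound in Theorem 3. For necessity, (2) forces $C_R(\chi)\ge\sqrt{2A/3}$, and hence $R=\Omega(\sqrt\kappa\ln A)$.

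When $B=0$, $\mathcal E_R$ is non-increasing in $R$. Let $R_0=\lfloor c'\sqrt{\kappa/\varepsilon}\rfloor$ for a small universal constant $c'$, so that $R_0\le c\kappa$. If $R_0\ge\sqrt\kappa$, the lower bound in Theorem 3 rules out every $R\le R_0$. Otherwise $\sqrt{\kappa/\varepsilon}=O(\sqrt\kappa)$, and the first bound already suffices. $\square$
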